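# A Sharp Horizon for Approximating Least Expected Time Paths in Stochastic Networks with Slowly Varying Means

Claude

*Autonomous unpublished manuscript*

*The ELB algorithm of Miller-Hooks and Mahmassani gives a lower bound $L$ on the a priori least expected time (LET) in a stochastic, time-varying network. This paper determines how accurate that bound is, and how far any efficient procedure can improve on it, when travel times are integers in a fixed range $[a,b]$ and their means change by at most $\lambda\le 1/8$ per unit of time. The answer depends on a horizon of $H=\ln(1/\lambda)/(2\lambda)$ arcs. For trips with $L\le caH$, where $c$ is fixed, the LET path can be approximated in polynomial time within any factor above*

$$\rho(c)=1+\Big(\frac ba-1\Big)\max\Big\{0,\,1-\frac1c\Big\}.$$

*For $c>1$ and $b\ge a+2$, every smaller factor is NP-hard, and $\rho(c)$ is also the limiting worst-case ratio of the LET to $L$. For $b\ge a+2$, the worst-case additive error of the bound is found up to a constant factor for all large trip lengths $n$ and integers $1/\lambda$. When these two are polynomially related, reducing that error by a factor $n^{\omega}$, for any $\omega>0$, is NP-hard. The guarantees allow cycles and non-FIFO arcs. The lower bounds hold in series-parallel FIFO networks with in- and out-degree at most two.*

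When travel times are random and their distributions depend on the time of day, a driver who commits to a route can do worse than one who decides at each intersection (HALL, 1986). MILLER-HOOKS and MAHMASSANI (2000) gave a procedure for each driver. Their expected value (EV) algorithm finds the best fixed route, but may take exponential time. Their expected lower bound (ELB) algorithm solves the time-adaptive problem in polynomial time, and so bounds the a priori optimum from below. On their random networks the two values agreed in about four cases out of five. Those networks had independently drawn distributions in successive time intervals, and the authors proposed correlation across intervals as a subject for further study. This paper takes up a worst-case form of that question, in which mean travel times change gradually.

Several works have addressed the a priori problem. PRETOLANI (2000) showed that it is NP-hard in general. WELLMAN, FORD, and LARSON (1995) gave an exact search method under a stochastic first in first out (FIFO) condition, and FU and RILETT (1998) gave a heuristic based on approximate moments of the arrival time. NIELSEN, ANDERSEN, and PRETOLANI (2014) used the time-adaptive relaxation to find and rank a priori paths. NIKNAMI and SAMARANAYAKE (2014) used the analogous relaxation for on-time arrival.

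Hardness is also known for routing with nonlinear arrival penalties (NIKOLOVA, BRAND, and KARGER, 2006) and for Markov decision processes without observations (BURAGO, DE ROUGEMONT, and SLISSENKO, 1996). MAYNARD-ZHANG et al. (2026) found thresholds for the value of feedback in a linear-quadratic control model. To the author's knowledge, no earlier work gives a tight error bound for the ELB algorithm in terms of the rate of time variation, or an approximation threshold for LET paths in FIFO networks.

For integer travel times in $[a,b]$ and means of slope at most $\lambda\le1/8$, the contributions are as follows.

1. A deterministic procedure converts the output of the ELB algorithm into a single path, with a bound on the loss (Proposition 2).
2. For $b\ge a+2$, the approximation threshold for trips with $L\le caH$ is exactly $\rho(c)$ (Proposition 9). Thus, unless P = NP, a polynomial-time approximation scheme exists if and only if $c\le1$. Without a limit on trip length the threshold is $b/a$, even under FIFO, and a path with the fewest arcs attains it.
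3. For $b\ge a+2$ and large integers $n$ and $1/\lambda$, the worst-case error of the ELB on networks whose paths have $n$ arcs has the order shown in Table I. Beating it by a factor $n^\omega$ is NP-hard when $n$ and $1/\lambda$ are polynomially related (Proposition 10).

**TABLE I.** *Order of the worst-case difference between the LET and the ELB*

| $n\le1/\lambda$ | $1/\lambda\le n\le H$ | $n\ge H$ |
|---|---|---|
| $\lambda n^{3/2}$ | $e^{\lambda n}/\sqrt\lambda$ | $1/\lambda+n-H$ |

The lower bounds are the main work. FIFO prevents an arc from reordering drivers, and slowly varying means prevent it from penalizing particular departure times. The hard instance is therefore encoded entirely in the *variances* of arcs that all have the same constant mean.

Section 1 gives the procedure and its guarantee. Section 2 constructs the extremal networks, and Section 3 derives the lower bounds. The assumptions are discussed in Section 4, and Section 5 concludes.

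## 1. LEAST EXPECTED TIME PATHS UNDER SLOWLY VARYING MEANS

This section defines the problem and shows how to obtain a path from the ELB labels.

### 1.1 Problem Definition and Notation

Fix integers $1\le a<b$, and write $w=b-a$ and $x_+=\max\{x,0\}$. A directed network has node set $\mathcal V$, origin $o$ and destination $z\ne o$, and $z$ can be reached from every node. Arc $e$, entered at an integer time $t\ge0$, takes a random time $\tau_e(t)\in\{a,\dots,b\}$ with mean $\mu_e(t)$. The rational probability mass functions (PMFs) are listed for $t=0,\dots,I$ and stay constant afterward. Travel times are independent across arcs and times. Waiting is not allowed, and paths may contain cycles.

The network has *slope at most* $\lambda$ if

$$|\mu_e(t+1)-\mu_e(t)|\le\lambda\qquad\text{for all }e,t.$$

An instance consists of a network and such a rational $\lambda\in(0,1/8]$. Put $r=1+\lambda$.

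A network is *FIFO* if, for every $e$ and $s<t$, no possible value of $s+\tau_e(s)$ exceeds a possible value of $t+\tau_e(t)$. This is the definition of Miller-Hooks and Mahmassani, and it implies the condition of Wellman, Ford, and Larson.

Let $\mathrm{LET}$ be the least expected time of a fixed $o$–$z$ path for departure at time 0. The ELB labels satisfy $L(z,t)=0$ and, for $i\neq z$,

$$L(i,t)=\min_{e=(i,j)}\big\{\mu_e(t)+\mathrm E\,L(j,t+\tau_e(t))\big\}.\tag{1}$$

They are the optimal expected times over all time-adaptive strategies. The labels and minimizing arcs $\pi(i,t)$ can be computed in polynomial time (Miller-Hooks and Mahmassani, 2000, Propositions 7 and 8). Write $L=L(o,0)$. If the fewest arcs on an $o$–$z$ path is $n_{\min}$, then

$$a\,n_{\min}\le L\le\mathrm{LET}\le b\,n_{\min}.\tag{2}$$

Define

$$H=\frac{\ln(1/\lambda)}{2\lambda},\qquad \Gamma(x)=\sqrt{\min\{x,1/\lambda\}}\,(e^{\lambda x}-1),\qquad \Delta(x)=\Gamma(\min\{x,H\})+(x-H)_+ .$$

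Table I lists the order of $\Delta(n)$. Since $\lambda\le1/8$, we have $H\ge1/\lambda$ and $1/(2\lambda)\le\Gamma(H)\le1/\lambda$. The ratio $\Gamma(x)/x$ is nondecreasing. Also,

$$\Gamma(x+h)\le6\,\Gamma(x)\qquad\text{for }0\le h\le\min\{x,1/\lambda\}.\tag{3}$$

Indeed, the first factor of $\Gamma$ is multiplied by at most $\sqrt2$, and the second by $e^{\lambda h}+(e^{\lambda h}-1)/(e^{\lambda x}-1)\le e+1$.

### 1.2 Solution Approach

A fixed path results if the pointers $\pi$ are read against a simulated clock instead of the true one. Randomness separates the two clocks by about $\lambda^{-1/2}$ over the first $1/\lambda$ arcs. Each arc then magnifies the separation by a factor of at most $r$ in expectation. Mean travel times at the two clocks differ appreciably only once the separation is of order $1/\lambda$, which takes about $H$ arcs.

Following a random branch of an adaptive strategy is a known device (GUPTA, NAGARAJAN, and SINGLA, 2017). It is made deterministic here by a pessimistic estimator (RAGHAVAN, 1988). The logarithmic time scale is familiar from escape from an unstable equilibrium under small noise (KIFER, 1981).

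### 1.3 The Replay Algorithm

Let $\sigma>0$ be a rational upper bound on the standard deviation of every arc travel time. The value $\sigma=w/2$ always qualifies. Given an integer $K\ge1$, choose a rational $s>0$ with

$$2\sigma^2\min\{K,1/\lambda\}\le s^2\le4\sigma^2\min\{K,1/\lambda\},$$

and set $\beta_k=(r^K-r^k)_+$. Below, $x_k$ is the simulated clock and the random variable $Y_k$ is the true arrival time.

**Step 0: Initialization.** Run the ELB algorithm. Set $k=0$, $i_0=o$ and $x_0=Y_0=0$.

**Step 1: Extend the path.** If $i_k=z$, stop. Otherwise append $e_k=\pi(i_k,x_k)$, and call its head $i_{k+1}$.

**Step 2: Update the true clock.** Compute the PMF of $Y_{k+1}=Y_k+\tau_{e_k}(Y_k)$.

**Step 3: Update the simulated clock.** Among the possible values $x$ of $x_k+\tau_{e_k}(x_k)$, let $x_{k+1}$ minimize

$$L(i_{k+1},x)+\frac{\beta_{k+1}}{2s\,r^{2k+2}}\,(x-\mathrm EY_{k+1})^2 .$$

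Increase $k$ by one and go to Step 1.

After at most $I$ iterations, $x_k\ge I$. From then on the labels are stationary and decrease strictly along the path. The algorithm therefore stops within $I+|\mathcal V|$ iterations, in time polynomial in $K$ and the input size.

**PROPOSITION 1.** *Let $g=2\sigma\Gamma(K)$. The returned path has $N\le(L+g)/a$ arcs and expected time at most $L+g+w(N-K)_+$.*

*Proof.* Define

$$Q_k=\mathrm E(Y_k-x_k)^2,\qquad v_k=2\sigma^2\sum_{j=k+1}^Kr^{-2j},\qquad u_k=\frac{r^{-2k}Q_k+v_k+s^2}{2s}.$$

The arithmetic-geometric mean inequality gives $u_k\ge r^{-k}\sqrt{Q_k}$. Since $v_0\le s^2$, we have $u_0\le s$. Put

$$T_k=\sum_{j<k}\mu_{e_j}(x_j),\qquad Z_k=\lambda\sum_{j<\min\{k,K\}}\sqrt{Q_j},\qquad \Psi_k=T_k+Z_k+L(i_k,x_k)+\beta_ku_k .$$

Then $\Psi_0\le L+(r^K-1)s\le L+g$. We show that $\Psi_{k+1}\le\Psi_k$.

Suppose first that $x_{k+1}$ is drawn from the distribution of $x_k+\tau_{e_k}(x_k)$, independently of the true clock. By (1), the average of $T_{k+1}+L(i_{k+1},x_{k+1})$ is $T_k+L(i_k,x_k)$.

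Given $Y_k$, the difference $Y_{k+1}-x_{k+1}$ has variance at most $2\sigma^2$, and its mean has absolute value at most $r|Y_k-x_k|$. So the average of $Q_{k+1}$ is at most $r^2Q_k+2\sigma^2$. For $k<K$, it follows that the average of $u_{k+1}$ is at most $u_k$. Moreover,

$$Z_{k+1}-Z_k\le\lambda r^ku_k=(\beta_k-\beta_{k+1})u_k .$$

For $k\ge K$, we have $Z_{k+1}=Z_k$ and $\beta_k=\beta_{k+1}=0$. In both cases the average of $\Psi_{k+1}$ is at most $\Psi_k$.

Because $Q_{k+1}=\operatorname{Var}Y_{k+1}+(x_{k+1}-\mathrm EY_{k+1})^2$, Step 3 minimizes $\Psi_{k+1}$. Hence $\Psi_{k+1}\le\Psi_k$, and $aN\le T_N+Z_N\le L+g$.

Finally, $\mathrm E\mu_{e_k}(Y_k)-\mu_{e_k}(x_k)\le\min\{\lambda\sqrt{Q_k},w\}$. Summing over $k$ gives $\mathrm EY_N\le T_N+Z_N+w(N-K)_+$. □

**PROPOSITION 2.** *Let $n\ge1$ be such that either $L\le an$ or every $o$–$z$ path has at most $n$ arcs. In polynomial time one can find a path with expected time at most*

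$$L+\frac{6bw}{a}\,\Gamma(\min\{n,H\})+w(n-H)_+ .$$

*In particular, $\mathrm{LET}-L\le(6bw/a)\,\Delta(n)$.*

*Proof.* The bound increases with $n$, so assume $n\le L/a$. Run the algorithm with $\sigma=w/2$ for every $K\le\lceil L/a\rceil$, and keep the best path. By (2), there are polynomially many runs.

Consider $K=\lceil\min\{n,H\}\rceil$. By (3), $g\le6w\Gamma(\min\{n,H\})$. Either hypothesis gives $N\le n+g/a$, so $(N-K)_+\le g/a+(n-H)_+$. Proposition 1 now bounds the expected time by $L+(b/a)g+w(n-H)_+$. □

## 2. CONSTRUCTION OF THE EXTREMAL NETWORKS

In this section and the next, $b\ge a+2$. Call a network *plain* if:

- it is acyclic, series-parallel and FIFO;
- all in- and out-degrees are at most two;
- each PMF has at most three values; and
- each mean is nondecreasing in time.

The networks built here are plain and have two parts. In the *filter*, the choice of route affects the spread of the arrival time but not its mean. The *amplifier* is a single road that converts this spread into delay.

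### 2.1 Templates

A *template* is an acyclic two-terminal series-parallel graph, with in- and out-degrees at most two, whose arcs carry sets of colors from $\{0,\dots,m-1\}$. It must satisfy three conditions:

- All source-sink paths have the same number $\ell$ of arcs.
- Exactly one arc leaves the source, and it has no color.
- Each color is avoided by some source-sink path.

A path *sees* the colors on its arcs. A template is *$\eta$-light* if some source-sink path sees at most $\eta m$ colors. It is *$\eta$-heavy* if every such path sees at least $(1-\eta)m$ colors.

**PROPOSITION 3.** *For every fixed $\eta\in(0,1/2)$, an $\eta$-heavy template exists, and it is NP-hard to distinguish $\eta$-light templates from $\eta$-heavy ones.*

This is a variant of the known hardness of the minimum label path problem (HASSIN, MONNOT, and SEGEV, 2007). Appendix A proves the form needed here.

### 2.2 The Network

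Fix a rational $\varepsilon\in(0,1/4]$, and put $\gamma=\varepsilon^3/432$ and $\eta=\gamma^2$. Given a template and integers $n,\Lambda\ge8$, set

$$\lambda=\frac1\Lambda,\quad \kappa=\min\{n,\Lambda\},\quad R=\Big\lfloor\frac{\kappa}{2\ell}\Big\rfloor,\quad k=n-R\ell,\quad y=\Big\lfloor\frac{\varepsilon\sqrt R}{6}\Big\rfloor,\quad \delta=\frac{\varepsilon}{24\sqrt\ell}.$$

Assume that

$$R\ge\max\{4m^2,\;36/\varepsilon^2\}.\tag{4}$$

Then

$$k\ge n-\kappa/2,\qquad \delta\sqrt\kappa\le\varepsilon\sqrt R/12\le y\le\Lambda/2,\qquad y\ge 1.\tag{5}$$

**The filter.** Join $R$ copies of the template in series, and call them rounds $0,\dots,R-1$. A driver who has traveled $h$ arcs by time $t$ has *offset* $x=t-(a+1)h$. The *color of* $x$ is $\lfloor x/2\rfloor\bmod m$.

An arc of round $j$, entered at offset $x$, takes time $a+1$ with probability $1-q$. It takes each of the times $a$ and $a+2$ with probability $q/2$. Here $q=0$ unless $x\equiv j\pmod2$ and $x<2y$. For such $x$,

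$$q=\begin{cases}\gamma&\text{on the first arc of the round,}\\ 1&\text{on an arc that carries the color of }x,\\ 0&\text{on every other arc.}\end{cases}$$

Let $X$ be the offset on leaving the filter. Note that $X\le2y$.

**The amplifier.** Append a path of $k$ arcs, numbered $0,\dots,k-1$. A driver entering arc $i$ at time $t$ has *lag*

$$\xi=t-(a+1)R\ell-y-ai.$$

Thus the initial lag is $X-y$. Put $f(\xi)=\min\{w,\lambda\xi_+\}$. The travel time is $a+\zeta$, where $\zeta\in\{\lfloor f(\xi)\rfloor,\lceil f(\xi)\rceil\}$ has mean $f(\xi)$. The lag then increases by $\zeta$.

Let $W(\xi)$ be the expected total increase of the lag over the amplifier, starting from $\xi$. Put $W=W(y)$ and $B=an+R\ell$.

**PROPOSITION 4.** *The network is plain, has slope at most $\lambda$, and all its $o$–$z$ paths have $n$ arcs. It can be built in time polynomial in $n$, $\Lambda$ and the size of the template. Every strategy, adaptive or not, has expected time $B+\mathrm E\,W(X-y)$. The function $W(\cdot)$ is nondecreasing and vanishes for $\xi\le0$.*

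*Proof.* Filter arcs have the constant mean $a+1$. Amplifier arcs have mean $a+f(\xi)$, which is nondecreasing with slope at most $\lambda$. All PMFs are constant from time $I=bn+2y+w\Lambda$ on.

It suffices to check FIFO for consecutive departure times. On a filter arc, at least one of two consecutive times has the deterministic travel time $a+1$, and the other deviates from it by at most one. On an amplifier arc, $\lceil f(\xi)\rceil\le1+\lfloor f(\xi+1)\rfloor$.

Under any strategy the filter takes expected time $(a+1)R\ell$, which gives the formula for the total. A nonpositive lag never changes. By FIFO, two drivers in the amplifier keep their order if they are coupled to travel together after meeting. Since $W(\xi)$ is the expected sum of $f$ over the successive lags, it is nondecreasing. □

### 2.3 Analysis of the Filter

Fix an a priori path, and let $C_j$ be the set of colors it sees in round $j$. Once the offset changes, it has the wrong parity for the rest of that round. So, for offsets below $2y$, round $j$ moves $x$ to each of $x\pm1$ with probability $q_j(x)/2$, where

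$$q_j(x)=\begin{cases}0&\text{if }x\not\equiv j\pmod 2,\\ 1&\text{if }x\equiv j\pmod 2\text{ and the color of }x\text{ is in }C_j,\\ \gamma&\text{otherwise.}\end{cases}$$

Let $X_0=0,X_1,\dots,X_R$ be the *free chain* that follows this rule on all the integers. The true offset is the free chain stopped on reaching $2y$.

The functions $q_j$ have period $M=2m$. For $x\in\mathbb Z_M$, let $p_j(x)=\Pr\{X_j\equiv x\pmod M\}$.

A path may choose different colors in each round. It might thereby try to gather the probability on the few colors that it avoids. The next proposition, a discrete form of the standard energy estimate for a diffusion equation, limits this.

**PROPOSITION 5.** *For every a priori path,*

$$\sum_{j<R}\ \sum_{x\in\mathbb Z_M}q_j(x)\,p_j(x)^2\le\frac{4R}{M}.$$

*Proof.* Put $d_j=q_jp_j$, so that

$$p_{j+1}(x)=p_j(x)+\tfrac12\big(d_j(x+1)-2d_j(x)+d_j(x-1)\big).$$

Define functions on $\mathbb Z_M$ by $F_0(x)=1-(x+1)/M$ for $0\le x<M$, and

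$$F_{j+1}(x)=F_j(x)+\tfrac12\big(d_j(x+1)-d_j(x)\big).$$

By induction, $F_j(x)-F_j(x-1)=p_j(x)-1/M$.

The pairs $\{x-1,x\}$ with $x\equiv j\pmod2$ partition $\mathbb Z_M$. In such a pair, round $j$ raises $F(x-1)$ by $d_j(x)/2$ and lowers $F(x)$ by the same amount. The sum of the two squares changes by

$$-d_j(x)\Big(p_j(x)-\frac1M\Big)+\frac{d_j(x)^2}2\le-\frac{d_j(x)p_j(x)}2+\frac{d_j(x)}M,$$

because $d_j\le p_j$.

Sum over all pairs and rounds. Using $\sum_xF_0(x)^2\le M$ and $\sum_xd_j(x)\le1$, we obtain

$$\tfrac12\sum_{j,x}q_j(x)p_j(x)^2\le M+R/M.$$

By (4), $M\le R/M$. □

**PROPOSITION 6.** *For every template, $B\le L\le B+\varepsilon W$. If the template is $\eta$-light, then $\mathrm{LET}\le B+\varepsilon W$. If it is $\eta$-heavy, then $\mathrm{LET}\ge B+(1-\varepsilon)W$.*

*Proof.* By Proposition 4 and $X\le 2y$, the expected time of any strategy lies between

$$B+W\Pr\{X=2y\}\quad\text{and}\quad B+W\Pr\{X>y\}.$$

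The offset is a martingale with unit moves, so $\mathrm EX^2$ is the expected number of moves. If that number is at most $3\gamma R$, Chebyshev's inequality and (5) give

$$\Pr\{X>y\}\le3\gamma R/y^2\le432\gamma/\varepsilon^2=\varepsilon.\tag{6}$$

*The adaptive driver.* At the start of each round, choose a route through the template that avoids the color of the current offset. Only the first arc can then cause a move. The expected number of moves is at most $\gamma R$, so (6) applies.

*A light template.* Use the same light path in every round. Let $J$ count the moves of the free chain, which is at least the number of moves of the true offset. Let $A_j\subseteq\mathbb Z_M$ contain the residues of the same parity as $j$ whose color is in $C_j$. Each color has one residue of each parity, so $|A_j|\le\eta M/2$. Since $q_j=1$ on $A_j$, the Cauchy–Schwarz inequality and Proposition 5 give

$$\mathrm EJ\le\gamma R+\sum_jp_j(A_j)\le\gamma R+\sqrt{\frac{\eta MR}2\cdot\frac{4R}M}=(1+\sqrt2)\gamma R .$$

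Again (6) applies.

*A heavy template.* Take any a priori path, and again let $J$ count the moves of the free chain. Now let $A_j$ contain the residues of the same parity as $j$ whose color is *not* in $C_j$. Then $|A_j|\le\eta M/2$, and $q_j=\gamma$ on $A_j$. Let $U$ count the rounds with $X_j\bmod M\in A_j$. The same argument gives

$$\mathrm EU\le\sqrt{\frac{\eta MR}2\cdot\frac{4R}{\gamma M}}=\sqrt{2\gamma}\,R .$$

Suppose that round $j$ has no move. If $X_j\equiv j\pmod2$, then round $j$ is counted by $U$. Otherwise $j\ge1$, and round $j-1$ had no move either, since a move there would give $X_j\equiv j$. In that case $X_{j-1}\equiv j-1$, so round $j-1$ is counted by $U$. Hence $R-J\le2U$, and Markov's inequality gives

$$\Pr\{J<R/2\}\le\Pr\{U>R/4\}\le4\sqrt{2\gamma}\le\varepsilon/2 .$$

Let the successive moves use the successive steps of a simple symmetric random walk $S$. The free chain then visits $S_0,\dots,S_J$. By the reflection principle, for positive integers $u$ and $h$,

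$$\Pr\Big\{\max_{i\le h}S_i<u\Big\}=\Pr\{-u\le S_h<u\}\le u/\sqrt h.\tag{7}$$

The last step holds because $u$ integers in that range have the parity of $h$, and each has probability at most $1/\sqrt h$.

For $u=2y$ and $h=\lceil R/2\rceil$, the bound in (7) is at most $\varepsilon/2$. A union bound shows that the free chain reaches $2y$ with probability at least $1-\varepsilon$. When it does, $X=2y$. □

### 2.4 Analysis of the Amplifier

While it is small, the lag is a discrete pure birth process. The first bound below describes its exponential growth, and the second its behavior after saturation.

**PROPOSITION 7.** *For an integer $1\le y\le\Lambda/2$,*

$$W(y)\ge\tfrac12\min\{y(r^k-1),\,\Lambda/2\},\tag{8}$$

$$W(y)\ge w\big(k-\Lambda\ln(\Lambda/y)-w\Lambda\big).\tag{9}$$

*Inequality (9) also holds when $w=1$.*

*Proof.* Let $\xi_i$ be the lag after $i$ arcs, with $\xi_0=y$, and put $y_i=yr^i$. Given $\xi_i$, the next increment has mean and variance at most $\lambda\xi_i$. Therefore

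$$\mathrm E[\xi_{i+1}(\xi_{i+1}+1)\mid\xi_i]\le r^2\xi_i^2+(1+2\lambda)\xi_i\le r^2\xi_i(\xi_i+1),$$

and so $\mathrm E\xi_i^2\le2y_i^2$.

Since $w\ge2$, we have $f(\xi)\ge\lambda\xi-\lambda^2\xi^2/8$. Thus $\mathrm E\xi_{i+1}\ge r\,\mathrm E\xi_i-\lambda^2y_i^2/4$, which implies

$$\frac{\mathrm E\xi_{i+1}}{y_{i+1}}\ge\frac{\mathrm E\xi_i}{y_i}-\frac\lambda4(y_{i+1}-y_i).$$

Summing and rearranging gives $\mathrm E\xi_i-y\ge(y_i-y)(1-\lambda y_i/4)$.

The lag never decreases, so $W(y)\ge\mathrm E\xi_i-y$ for every $i\le k$. If $y_k\le2\Lambda$, take $i=k$. Otherwise take $i<k$ with $\Lambda\le y_i\le2\Lambda$. This proves (8).

For (9), count the arcs entered with lag below $w\Lambda$. A lag $j$ with $y\le j<\Lambda$ increases with probability $j/\Lambda$ on each arc. The expected number of arcs entered with such lags is therefore at most

$$\sum_{j=y}^{\Lambda-1}\Lambda/j\le\Lambda\big(1+\ln(\Lambda/y)\big).$$

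A lag $j$ with $\Lambda\le j<w\Lambda$ increases surely, so these lags account for at most $(w-1)\Lambda$ arcs. Every other arc adds exactly $w$ to the lag. □

**PROPOSITION 8.** *In the network of Section 2.2,*

$$W\ge w\big(n-H-\Lambda(\ln(1/\delta)+w+1)\big)\quad\text{if }n\ge\Lambda,\tag{10}$$

*and in all cases*

$$W\ge\frac{\delta^2}{49(w+3)}\,\Delta(n).\tag{11}$$

*Proof.* If $n\ge\Lambda$, then (5) gives $k\ge n-\Lambda$ and $\Lambda\ln(\Lambda/y)\le H+\Lambda\ln(1/\delta)$. So (10) follows from (9).

For $0\le x\le H$, we have $\lambda^2x/2\le1/(4e)$, and hence

$$r^x\ln r\ge\lambda(1-\lambda/2)\,e^{\lambda x-\lambda^2x/2}\ge\tfrac12\lambda e^{\lambda x}.$$

Integration gives $r^x-1\ge(e^{\lambda x}-1)/2$ on this range.

Put $n'=\min\{n,H\}$ and $x=n'-\kappa/2$, so that $\kappa/2\le x\le k$. By (5) and (3),

$$y(r^k-1)\ge\delta\,\Gamma(x)/2\ge\delta\,\Gamma(n')/12 .$$

Since $\Gamma(n')\le\Lambda$, inequality (8) yields $W\ge\delta\,\Gamma(n')/24$. This proves (11) for $n\le H$.

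For $n>H$, the same bound gives $\Lambda\le2\Gamma(H)\le48W/\delta$. Together with (10),

$$\Delta(n)\le\Lambda+n-H\le W+\Lambda\big(\ln(1/\delta)+w+2\big)\le W+\frac{48W}\delta\cdot\frac{w+3}\delta,$$

which proves (11). □

## 3. LOWER BOUNDS ON ACCURACY AND APPROXIMATION

For fixed $c>0$, let $\mathcal C(c)$ be the class of instances with $L\le caH$. Recall that $\rho(c)=1+(w/a)(1-1/c)_+$.

**PROPOSITION 9.**

*(i) On $\mathcal C(c)$, the path of Proposition 2 has expected time at most*

$$\Big(\rho(c)+\frac{12bw}{a^2\ln(1/\lambda)}\Big)L .$$

*For each fixed $\theta>0$, a path with expected time at most $(\rho(c)+\theta)\,\mathrm{LET}$ can be found in polynomial time.*

*(ii) Let $b\ge a+2$ and $c>1$, and fix $\lambda_0>0$ and a sufficiently small $\theta>0$. On plain networks in $\mathcal C(c)$ with $\lambda\le\lambda_0$, it is NP-hard to distinguish*

$$\mathrm{LET}\le(1+\theta)L\qquad\text{from}\qquad\mathrm{LET}\ge(\rho(c)-\theta)L .$$

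*Hence approximating the LET within any fixed factor below $\rho(c)$ is NP-hard.*

*(iii) For $b\ge a+2$ and $c>1$, the supremum of $\mathrm{LET}/L$ over instances in $\mathcal C(c)$ with $\lambda=1/\Lambda$ tends to $\rho(c)$ as the integer $\Lambda$ tends to infinity. The same holds over plain networks.*

*Proof.* (i) Apply Proposition 2 with $n=L/a\le cH$. We have $(n-H)_+/n\le(1-1/c)_+$ and

$$\Gamma(\min\{n,H\})/n\le\Gamma(H)/H\le2/\ln(1/\lambda).$$

This gives the first claim.

If the error term exceeds $\theta$, then $\lambda$ is bounded below by a positive constant. In that case $H$ and $L$ are bounded by constants. By (2), an optimal path has at most $bL/a^2$ arcs, so it can be found by enumeration.

(ii) Choose a rational $c'\in(1,c)$ with $\rho(c')\ge\rho(c)-\theta/2$. Let $\varepsilon$ be a small constant. Given a template, take an integer $\Lambda\ge\max\{8,1/\lambda_0\}$ large enough that (4) holds with $\kappa=\Lambda$, and that

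$$\Lambda\big(\ln(1/\delta)+w+2\big)\le\varepsilon H.$$

The last condition says $\Lambda\ge(e^{w+2}/\delta)^{2/\varepsilon}$, so $\Lambda$ can be taken polynomial in $\ell$ and $m$. Let $n\ge\Lambda$ be an integer within one of $c'H$, and build the network of Section 2.2.

In what follows, implied constants depend only on $a$, $b$ and $c$. Since $R\ell\le\Lambda\le\varepsilon H$, we have $B=(ac'+O(\varepsilon))H$. By (10),

$$w(c'-1-\varepsilon)H\le W\le wn .$$

Proposition 6 now gives $L=(ac'+O(\varepsilon))H$. For a light template, it gives $\mathrm{LET}\le(1+O(\varepsilon))L$. For a heavy template, it gives

$$\mathrm{LET}\ge\big(ac'+w(c'-1)-O(\varepsilon)\big)H\ge\big(\rho(c')-O(\varepsilon)\big)L .$$

For small enough $\varepsilon$, the instance lies in $\mathcal C(c)$ and has the required gap. Proposition 3 completes the reduction. The statement about approximation follows because $L$, and the expected time of a given path, can be computed in polynomial time.

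(iii) The upper bound is (i). For the lower bound, apply the construction in (ii) to one fixed heavy template, and let $\Lambda$ grow. □

As $c\to\infty$, $\rho(c)\to b/a$. For $b\ge a+2$, the trivial factor $b/a$ in (2) therefore cannot be improved by any constant unless P = NP. This remains so for plain networks of arbitrarily small slope.

Below the horizon the ratio tends to one, and the additive error is the more informative measure. The next proposition shows that Proposition 2 is tight there as well.

**PROPOSITION 10.** *Let $b\ge a+2$.*

*(i) There are constants $c_0>0$ and $n_0$, depending only on $a$ and $b$, with the following property. For all integers $n,\Lambda\ge n_0$, some plain network of slope at most $\lambda=1/\Lambda$, all of whose $o$–$z$ paths have $n$ arcs, satisfies*

$$\mathrm{LET}-L\ge c_0\,\Delta(n).$$

*(ii) Fix $\omega>0$. Let $n_h,\Lambda_h\ge h$ be integer sequences that are bounded by a polynomial in $h$ and computable in time polynomial in $h$. Consider plain networks that, for some $h$, have $\lambda=1/\Lambda_h$ and $n=n_h$ arcs on every $o$–$z$ path. On these networks it is NP-hard to estimate the LET within an additive error $\Delta(n)/n^\omega$.*

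*Proof.* Take $\varepsilon=1/4$.

(i) Fix one $\eta$-heavy template. Then $m$, $\ell$ and $\delta$ are constants, and (4) holds for all large $n$ and $\Lambda$. Proposition 6 gives $\mathrm{LET}-L\ge W/2$. Now apply (11).

(ii) Given a template, choose $h$ large enough that (4) holds and $h^\omega>196(w+3)/\delta^2$. A value polynomial in $m$ and $\ell$ suffices. By (11), $\Delta(n)/n^\omega<W/4$.

The LET is at most $B+W/4$ for a light template and at least $B+3W/4$ for a heavy one. The number $W$ can be computed in polynomial time by propagating the PMF of the lag. Comparing the estimate with $B+W/2$ therefore separates the two cases of Proposition 3. □

## 4. DISCUSSION OF THE ASSUMPTIONS

The slope condition restricts only the means. The filter uses this freedom, since its variances change from one interval to the next. It also uses three possible travel times. Neither feature is needed for the ELB to lose a constant factor beyond the horizon.

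**PROPOSITION 11.** *Let $a<b$, $c>1$ and $\theta>0$. For every large integer $\Lambda$, there is a FIFO network in $\mathcal C(c)$ with $\lambda=1/\Lambda$ whose PMFs change by at most $\lambda$ in total variation per interval, and for which*

$$\mathrm{LET}/L\ge1+\tfrac12(\rho(c)-1)-\theta .$$

*Proof.* Choose $c'\in(1,c)$ close to $c$, and then a small $\varepsilon>0$. Put $n=\lceil c'H\rceil$, $R=\lfloor\Lambda/4\rfloor$ and $y=\lfloor\varepsilon\sqrt\Lambda\rfloor$.

Replace the filter by $R$ stages, each offering two branches of two time-invariant arcs. On one branch the travel times are $a$ and $a+1$. On the other, both are uniform on $\{a,a+1\}$. The offset after $j$ stages is the time minus $(2a+1)j$.

Append an amplifier of $n-2R$ arcs whose initial lag is the final offset plus $y$. Its increments can be written $\lfloor f(\xi)+V\rfloor$ with $V$ uniform on $[0,1)$, which shows the bound on total variation. All arcs are FIFO.

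On a fixed path the final offset is symmetric about zero, so the initial lag is at least $y$ with probability at least $1/2$. By (9), as $\Lambda\to\infty$,

$$\mathrm{LET}\ge\big(ac'+\tfrac12w(c'-1)-o(1)\big)H.$$

An adaptive driver takes random branches until the offset is $-2y$, and deterministic branches afterward. Until then the offset is distributed as $S_{2j}/2$. By (7), it fails to reach $-2y$ with probability at most $4y/\sqrt{2R}=O(\varepsilon)$. On success the lag is negative and never grows. On failure it grows by at most $wn$. Hence $L\le(ac'+O(\varepsilon)+o(1))H$, and the claim follows. □

Together with Proposition 9(i), this shows that the ELB is asymptotically exact on $\mathcal C(c)$ if and only if $c\le1$. That conclusion holds for every $a<b$, even when entire distributions vary slowly.

The slope $\lambda$ does not depend on the unit of time. For example, $\lambda=0.01$ allows a one-minute arc to double in 100 minutes, and gives a horizon of about 230 arcs. Convergence in Proposition 9 is only logarithmic, so Proposition 1 is the better tool for numerical guarantees. With $\lambda=0.01$, at most 30 arcs per path, and standard deviations of at most 15 seconds, it gives a path within 58 seconds of the ELB.

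## 5. CONCLUSIONS AND DISCUSSION

For integer travel times in a fixed range with $b\ge a+2$ and slowly varying means, the ELB algorithm is essentially the best efficient estimate of the a priori LET in the worst case, unless P = NP. Up to $\ln(1/\lambda)/(2\lambda)$ arcs it is asymptotically exact as $\lambda\to0$, and its pointers yield a nearly optimal path. Beyond that horizon it can lose the factor $\rho(c)$, and so must every polynomial-time procedure, even on series-parallel FIFO networks.

These results do not explain the experiments of Miller-Hooks and Mahmassani, whose test networks do not vary slowly. Two questions also remain open: the approximation threshold when $b=a+1$, and the threshold when entire PMFs vary at rate $\lambda$. Proposition 11 locates the horizon of the ELB in both cases, but gives no hardness result for them.

## APPENDIX A: PROOF OF PROPOSITION 3

A *diamond* with color sets $(A,A')$ consists of two parallel two-arc paths. Their first arcs carry $A$ and $A'$, and their second arcs have no color. A *chain* is a series of diamonds with an uncolored arc added at each end.

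*Existence.* Choose $h$ with $2^{-h}\le\eta$, and use the binary strings of length $h$ as colors. Form a chain of $h$ diamonds. The two sets of diamond $i$ are the strings with bit $i$ equal to 0 and those with bit $i$ equal to 1. Every path misses exactly one color, and every color is missed by some path. This is an $\eta$-heavy template.

*Hardness.* We use the following published result. There are constants $0<\alpha<\beta<1$ for which it is NP-hard to distinguish $\nu$-vertex graphs with a vertex cover of size at most $\alpha\nu$ from those whose vertex covers all have size at least $\beta\nu$ (HÅSTAD, 2001). The gap is amplified by a self-composition of the kind known for minimum label paths, followed by independent repetition.

Given a graph whose minimum vertex cover has size $\varphi\nu$, use its vertices as colors. Let $D_1$ be the chain with one diamond $(\{u\},\{v\})$ for each edge $uv$. The least fraction of colors seen by a path is $\varphi$, and any single color can be avoided.

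Obtain $D_{j+1}$ from $D_1$ by replacing each arc of color $u$ with a copy of $D_j$, in which each color $\chi$ is renamed $(u,\chi)$. A path in $D_{j+1}$ projects to a path in $D_1$. For each color $u$ seen by the projection, it crosses at least one copy of $D_j$ associated with $u$. By induction it sees at least $(\varphi\nu)^{j+1}$ of the $\nu^{j+1}$ colors. Equality is attained by an optimal projection with the same optimal path in every copy. The color $(u,\chi)$ is avoided by avoiding $u$.

Finally, join $d$ copies of $D_j$ in series, and use $d$-tuples of colors of $D_j$ as the new colors. An arc of color $\chi$ in copy $i$ now carries all tuples whose $i$th entry is $\chi$. A path that sees fractions $\varphi_1,\dots,\varphi_d$ of the old colors in the copies sees the fraction $1-\prod_i(1-\varphi_i)$ of the tuples. The minimum fraction is therefore $1-(1-\varphi^j)^d$. A tuple is avoided by avoiding its $i$th entry in copy $i$, for every $i$.

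These operations preserve the series-parallel structure, the degree bounds and the uncolored first arc. They also keep all path lengths equal, because every path of $D_1$ has one colored arc per diamond. The result is a template.

Set $d=\lceil\beta^{-j}\ln(1/\eta)\rceil$, with the constant $j$ large enough that $d\alpha^j\le\eta$. If $\varphi\le\alpha$, the minimum fraction is at most $\eta$. If $\varphi\ge\beta$, it is at least $1-e^{-d\beta^j}\ge1-\eta$. Since $j$ and $d$ are constants, the construction takes polynomial time. □

## REFERENCES

D. BURAGO, M. DE ROUGEMONT, AND A. SLISSENKO, "On the Complexity of Partially Observed Markov Decision Processes," *Theoret. Comput. Sci.* **157,** 161–183 (1996).

L. FU AND L. RILETT, "Expected Shortest Paths in Dynamic and Stochastic Traffic Networks," *Transp. Res. B* **32,** 499–516 (1998).

A. GUPTA, V. NAGARAJAN, AND S. SINGLA, "Adaptivity Gaps for Stochastic Probing: Submodular and XOS Functions," *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2017.

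R. HALL, "The Fastest Path through a Network with Random Time-Dependent Travel Times," *Transp. Sci.* **20,** 182–188 (1986).

R. HASSIN, J. MONNOT, AND D. SEGEV, "Approximation Algorithms and Hardness Results for Labeled Connectivity Problems," *J. Comb. Optim.* **14,** 437–453 (2007).

J. HÅSTAD, "Some Optimal Inapproximability Results," *J. ACM* **48,** 798–859 (2001).

Y. KIFER, "The Exit Problem for Small Random Perturbations of Dynamical Systems with a Hyperbolic Fixed Point," *Israel J. Math.* **40,** 74–96 (1981).

L. MAYNARD-ZHANG, S. CHOI, Y. SATTAR, Y. JEDRA, S. DEAN, AND M. FAZEL, "Performance Gaps Between Open-Loop, Certainty-Equivalent, and Optimal Control Under Action-Dependent Observations," arXiv:2610.33412, 2026.

E. MILLER-HOOKS AND H. MAHMASSANI, "Least Expected Time Paths in Stochastic, Time-Varying Transportation Networks," *Transp. Sci.* **34,** 198–215 (2000).

L. NIELSEN, K. ANDERSEN, AND D. PRETOLANI, "Ranking Paths in Stochastic Time-Dependent Networks," *Eur. J. Oper. Res.* **236,** 903–914 (2014).

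M. NIKNAMI AND S. SAMARANAYAKE, "Tractable Pathfinding for the Stochastic On-Time Arrival Problem," arXiv:1408.4490, 2014.

E. NIKOLOVA, M. BRAND, AND D. KARGER, "Optimal Route Planning under Uncertainty," *Proc. International Conference on Automated Planning and Scheduling*, 2006.

D. PRETOLANI, "A Directed Hypergraph Model for Random Time Dependent Shortest Paths," *Eur. J. Oper. Res.* **123,** 315–324 (2000).

P. RAGHAVAN, "Probabilistic Construction of Deterministic Algorithms: Approximating Packing Integer Programs," *J. Comput. System Sci.* **37,** 130–143 (1988).

M. WELLMAN, M. FORD, AND K. LARSON, "Path Planning under Time-Dependent Uncertainty," *Proc. Conference on Uncertainty in Artificial Intelligence*, 1995.
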